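# BOUNDED RESPONSES AND THE GROWTH OF CAUSAL EFFICACY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Stinchcombe measures the causal efficacy of $d$ regressors by the total variation of the regression function along monotonic paths, and suggests that functional form assumptions limit its growth in $d$. We find these limits for polynomials of degree $k$ from $[-1,1]^d$ to $[0,1]$. For quadratics, the largest efficacy is $\frac{\pi}{2G}\ln d+O(1)$, where $G$ is Catalan's constant. For fixed $k\ge2$ and $d\to\infty$, it is $(\sqrt2\,\ln d)^{k-1}/(k-1)!$, up to a factor polynomial in $k$. For a single bounded response and independent regressors that are binary or have full support, a summability test characterizes the growth that can be sustained. The examples are built from Brownian motion in a strip.

## 1. INTRODUCTION

Let $Y$ be a response, let $X_1,X_2,\dots$ be regressors with values in $[-1,1]$, and let $f_d(x)=E(Y\mid (X_1,\dots,X_d)=x)$. In *Causal Efficacy and the Curse of Dimensionality*, Stinchcombe attributes the curse to targets whose variability grows without bound in $d$. His measure of variability is the monotonic total variation, $MTV(f_d)$. This is the most that the target can rise and fall while each regressor moves in only one direction.

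His §2.b suggests that moment conditions on $Y$, together with a functional form for the $f_d$, restrict this growth. His Lemma 1 shows that affine targets with independent, non-degenerate regressors have square summable coefficients. As he notes, this does not bound efficacy.

The strongest moment condition, $0\le Y\le1$, does bound it: an affine map from the cube to $[0,1]$ has efficacy at most 1. The question here is how much of this survives when the regressors interact. Define

$$\mathcal E(k,d)=\sup\{MTV(f):\ f:[-1,1]^d\to[0,1]\text{ is a polynomial of degree at most }k\}.$$

Let $G=\sum_{r\ge0}(-1)^r(2r+1)^{-2}$. Theorem 1 shows that

$$\mathcal E(2,d)=\frac{\pi}{2G}\ln d+O(1).\tag{1.1}$$

Theorem 2 shows that, for each fixed $k\ge2$,

$$\frac1{2\sqrt k}\le\liminf_{d\to\infty}\frac{(k-1)!\,\mathcal E(k,d)}{(\sqrt2\,\ln d)^{k-1}}\le\limsup_{d\to\infty}\frac{(k-1)!\,\mathcal E(k,d)}{(\sqrt2\,\ln d)^{k-1}}\le5k^{9/4}.\tag{1.2}$$

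In particular, no other number can replace $\sqrt2$ in (1.2).

These worst cases let the response change with $d$. Theorem 3 fixes one $Y\in[0,1]$ and takes independent regressors, each with support $[-1,1]$ or $\{-1,1\}$. If all the $f_d$ have degree at most $k$, where $k\ge2$, then

$$\sum_{d\ge2}\frac{MTV(f_d)-MTV(f_{d-1})}{(\ln d)^{k-1}}<\infty.\tag{1.3}$$

Every non-decreasing sequence that passes this test is eventually dominated by the efficacies of some binary response.

> With a bounded response and polynomial targets, a dimension-independent bound on efficacy holds only in the affine case. Each further degree permits one more factor of $\ln d$.

The closest earlier work concerns triangular truncation of matrices. The order $\ln d$ in (1.1) is essentially due to Kwapień and Pełczyński (1970); see Mishura (2021) for the cut norm. Mathias (1993) gives the sharp constant in the corresponding Hilbert space problem, where it is different. At a single point, the total effect of the regressors on a bounded polynomial is bounded independently of $d$ (Sarantopoulos 1991; Filmus, Hatami, Keller and Lifshitz 2016). I know of no earlier source for the constants in (1.1) and (1.2), or for (1.3).

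When the degree may grow, search algorithms give multilinear targets with the maximal efficacy, $d$. Binary search does so with degree about $\log_2d$ (Dinesh and Sarma 2017). The optimal quantum algorithm of Carolan and Childs (2026) does so with degree $(2/\pi+o(1))\ln d$. Theorem 4 reaches efficacy $(1-o(1))d$ with the smaller constant $(4/27)^{1/4}$ in place of $2/\pi$.

Section 2 relates efficacy to the matrix $\operatorname{sgn}(i-j)$. Section 3 constructs the examples, §4 proves the upper bounds, and §5 treats a single response. Complements and conclusions follow.

## 2. EFFICACY AND THE SIGN MATRIX

**2.a. Notation.** Throughout, $m=k-1$. The letter $C$ denotes absolute constants, and $C_k$ denotes constants depending only on $k$. A cube is a product of copies of $[-1,1]$. A polynomial is *multilinear* if it is affine in each variable.

**Definition 1.** A path $t\mapsto x(t)$ is *monotonic* if each coordinate is either non-decreasing or non-increasing. $MTV(f)$ is the supremum of the total variation of $f(x(t))$ over monotonic paths in the cube.

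This is Stinchcombe's definition, restricted to the range of the regressors. By linear interpolation, it suffices to consider piecewise linear paths on $[0,1]$. For these, $\int|\dot x_a|\le2$ for every $a$.

**2.b. A Norm on Matrices.** For a matrix $K$, let $\nu(K)$ be the least mass of a positive measure $\rho$ such that

$$K(i,j)=\int a_\omega(i)\,b_\omega(j)\,d\rho(\omega),\qquad a_\omega(i),\,b_\omega(j)\in[-1,1].$$

This is the real projective tensor norm. It does not increase when rows or columns are repeated, deleted or negated, and it is submultiplicative under entrywise products. Random signs show that identity matrices have norm 1.

Suppose that $A_i$ are $m$-linear forms with $\sum_i|A_i(z^1,\dots,z^m)|\le D$ for all $z^1,\dots,z^m$ in the cube. Substituting the integral representations gives

$$\sum_i\big|A_i\big(K_1(i,\cdot),\dots,K_m(i,\cdot)\big)\big|\le D\,\nu(K_1)\cdots\nu(K_m).\tag{2.1}$$

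We apply (2.1) after *polarization*. Let $h_i$ be polynomials of degree at most $k$ with $\sum_i|h_i|\le1$ on the cube. The symmetric forms of their homogeneous parts of any one degree then satisfy the hypothesis of (2.1) with $D=C_k$. This is because, by interpolation along rays and the polarization identity, a value of the form is a fixed linear combination of values of the polynomial in the cube.

Let $\sigma=\sigma^N$ be the $N\times N$ matrix $\operatorname{sgn}(i-j)$, and let $\sigma_i$ be its $i$'th row. For integers $s\ge1$ we have $\sin(s\omega)\cot\frac\omega2=1+2\sum_{0<r<s}\cos r\omega+\cos s\omega$. Hence, for all integers $s$,

$$\int_0^\pi\sin(s\omega)\,\tfrac12\cot\tfrac\omega2\,d\omega=\tfrac\pi2\operatorname{sgn}(s).\tag{2.2}$$

Note also that $\frac12\cot\frac\omega2\le1/\omega$ on $(0,\pi]$.

**Lemma 1.** (a) $\nu(\sigma^N)\le\frac{\pi}{4G}\ln N+C$.

(b) *If an $n_1\times n_2$ matrix $K$ has entries in $[-1,1]$ and monotonic columns, then* $\nu(K)\le C\ln(2\min\{n_1,n_2\})$.

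*Proof:* (a) The triangular wave $\Delta(u)=\frac2\pi\arcsin(\sin u)$ has Fourier series $\frac8{\pi^2}\sum_r(-1)^r(2r+1)^{-2}\sin((2r+1)u)$. By (2.2),

$$\operatorname{sgn}(i-j)=\frac{\pi}{4G}\int_0^\pi\Delta(\omega(i-j))\,\tfrac12\cot\tfrac\omega2\,d\omega.$$

With $\phi$ a uniform angle, $\Delta(\omega(i-j))=E[\operatorname{sgn}\sin(\omega i+\phi)\operatorname{sgn}\cos(\omega j+\phi)]$. This matrix therefore has norm at most 1. For $\omega\le1/N$ it equals $\frac2\pi\omega(i-j)$, which has norm at most $4\omega N/\pi$. The integral thus has norm at most $\ln(\pi N)+4/\pi$.

(b) We have $K(i,j)=E\operatorname{sgn}(K(i,j)-\theta)$ with $\theta$ uniform on $[-1,1]$. For almost every $\theta$, column $j$ of the matrix inside the expectation is $\pm\operatorname{sgn}(i-p_j)$ for a half-integer $p_j$. The $p_j$ take at most $n=\min\{n_1+1,n_2\}$ values. So this matrix comes from $\sigma^{2n+1}$ by repeating, deleting and negating rows and columns. ∎

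**2.c. From Paths to the Sign Matrix.**

**Lemma 2.** *Let $f:[-1,1]^d\to[0,1]$ have degree at most $k$. Fix a monotonic path and an integer $N\ge2d$. There are polynomials $h_1,\dots,h_N$ of degree at most $m$, with $\sum_i|h_i|\le1$ on $[-1,1]^N$, such that the variation of $f$ along the path is at most $2k^2\sum_i|h_i(\sigma_i)|$.*

*Proof:* For $x,w$ in the cube, Markov's inequality on the segment from $x$ to $w$ gives $|\nabla f(x)\cdot(w-x)|\le k^2$. Applying this to two opposite vertices gives

$$\sum_a|\partial_af(x)|\le k^2.\tag{2.3}$$

Let $x^a=x(t_a)$ maximize $|\partial_af|$ along the path. The variation is at most $2\sum_a|\partial_af(x^a)|$. Relabel the coordinates so that $t_1\le\dots\le t_d$, and set

$$\Phi(z)=x^1+\sum_{l<d}\tfrac12(1+z_{2l+1})(x^{l+1}-x^l).$$

By monotonicity, $\Phi$ maps the cube into the cube. Also $\Phi(\sigma_{2a})=x^a$. Take $h_{2a}=k^{-2}(\partial_af)\circ\Phi$ for $a\le d$, and let the other $h_i$ vanish. ∎

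Lemmas 1 and 2, with (2.1), give the crude bound

$$\mathcal E(k,d)\le C_k(\ln d)^{k-1}\qquad(k\ge1,\ d\ge2).\tag{2.4}$$

By (2.3), the targets of degree $k$ share a Lipschitz constant that is independent of $d$.

## 3. BROWNIAN TARGETS

We construct a random linear form and a random quadratic form whose joint law is the same at every vertex of the cube. A polynomial in the two forms is then easy to bound at all vertices at once.

**3.a. Two Forms with a Fixed Law.** Let $\tau$ be the exit time of a standard Brownian motion from $(-1,1)$, and let $Z$ be an independent standard normal. The following facts are classical:

$$e^{-\pi^2t/8}\le P(\tau>t)=\frac4\pi\sum_{r\ge0}\frac{(-1)^r}{2r+1}e^{-(2r+1)^2\pi^2t/8}\le\frac4\pi e^{-\pi^2t/8}.\tag{3.1}$$

Fix $n\ge2$, and put $\theta_j=j\pi/n$ and $I_j=[\theta_{j-1},\theta_j)$. For $x\in\mathbb R^n$, let $u_x$ be the function on the circle equal to $x_j$ on $I_j$ and to $-x_j$ on $I_j+\pi$. It has mean zero. Let $F_x$ be the analytic function on the unit disc with $F_x(0)=0$ whose real part is the Poisson integral of $u_x$.

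Run a planar Brownian motion $B$ from 0 until the time $\zeta$ at which it meets the circle, at the point $e^{i\Theta}$. Define

$$U_x=\operatorname{Im}F_x(e^{i\Theta}),\qquad\tau_x=\int_0^\zeta|F_x'(B_s)|^2\,ds.$$

For each Brownian path, $U_x$ is linear in $x$ and $\tau_x$ is quadratic in $x$.

**Lemma 3.** *For every $x\in\{-1,1\}^n$, the pair $(U_x,\tau_x)$ has the law of $(\sqrt\tau Z,\tau)$.*

This is the Brownian form of a theorem of Stein and Weiss (1959); see Davis (1979) for the method.

*Proof:* By Lévy's conformal invariance theorem, $F_x(B_t)=W(\int_0^t|F_x'(B_s)|^2ds)$ for a planar Brownian motion $W$. We have $|\operatorname{Re}F_x|<1$ in the disc. Except at finitely many points, $F_x$ extends continuously to the circle, where $|\operatorname{Re}F_x|=1$. So $\tau_x$ is the exit time of $\operatorname{Re}W$ from $(-1,1)$, and $U_x=\operatorname{Im}W(\tau_x)$. The two coordinates of $W$ are independent. ∎

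Give the monomial $u^at^b$ *weight* $a+2b$. Suppose that $Q(u,t)$ has weight at most $w$ and that $\chi$ is bounded. Then

$$x\mapsto E[\chi(\Theta)\,Q(U_x,\tau_x)]\tag{3.2}$$

is a polynomial of degree at most $w$. Its coefficients are finite: each coordinate vector is half the difference of two vertices, so by Lemma 3 the coefficients of $U_x$ and $\tau_x$ have moments of all orders.

We always reduce (3.2) to a multilinear polynomial by setting $x_j^2=1$. This preserves its values at the vertices, and any bounds that hold at the vertices then hold on the whole cube.

For $0\le j\le n$, let $x^{(j)}$ have its first $j$ coordinates equal to $+1$ and the rest equal to $-1$. Then $u_{x^{(j)}}(\theta)=\operatorname{sgn}\sin(\theta_j-\theta)$, and the conjugate function of this square wave gives

$$U_{x^{(j)}}=\tfrac2\pi\ln\big|\cot\tfrac12(\Theta-\theta_j)\big|.\tag{3.3}$$

Two consequences will be used. First, the common law of the $U_x$ has exponential tails, and $E|U_x|=8G/\pi^2$, because $\int_0^{\pi/4}\ln\cot=G$. Second,

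$$U_{x^{(j-1)}},\ U_{x^{(j)}}\ \ge\ \Lambda:=\tfrac2\pi\ln\cot\tfrac{\pi}{2n}\qquad\text{when }\Theta\in I_j.\tag{3.4}$$

**3.b. The Targets.** Let $He_a$ be the monic Hermite polynomials for the law of $Z$, so that $E\,He_a(Z)^2=a!$.

**Example 1.** Put $p=He_{\lfloor m/2\rfloor}He_{\lceil m/2\rceil}$ and $Q(u,t)=t^{m/2}p(u/\sqrt t)$. Since $p$ is monic and has the parity of $m$,

$$Q(u,t)=u^m+\sum_{b\ge1}c_b\,u^{m-2b}t^b.\tag{3.5}$$

Let $D_m=E|p(Z)|\cdot E\tau^{m/2}$. For $x,y\in\{-1,1\}^n$, define

$$g(x,y)=\sum_{j\le n}y_j\,E\Big[\big(1_{I_j}(\Theta)+(-1)^m1_{I_j+\pi}(\Theta)\big)\,Q(U_x,\tau_x)\Big].$$

By Lemma 3, $|g|\le D_m$. Hence $f=\frac12(1+g/D_m)$ defines a multilinear polynomial of degree at most $k$ from $[-1,1]^{2n}$ to $[0,1]$.

**Lemma 4.** *Take $n=\lfloor d/2\rfloor$ in Example 1. For fixed $k\ge2$,*

$$\liminf_{d\to\infty}\frac{m!\,MTV(f)}{(\sqrt2\,\ln d)^m}\ge\frac1{2\sqrt k}.$$

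*For $k=2$, $MTV(f)\ge\frac{\pi}{2G}\ln d-C$.*

*Proof:* Start with all coordinates at $-1$, and raise them in the order $x_1,y_1,x_2,y_2,\dots$. When $y_j$ is raised, $x=x^{(j)}$. Replacing $B$ by $-B$ negates $U_x$ and preserves $\tau_x$. So this step changes $g$ by

$$\tfrac2n\,E\big[Q(U_x,\tau_x)\mid\Theta\in I_j\big].$$

The conditioning event has probability $1/(2n)$, and $|U_x|+\tau_x$ has a fixed law with exponential tails. Its conditional $r$'th moment is therefore $O((\ln n)^r)$, uniformly in $j$. Each term after the first in (3.5) has ordinary degree at most $m-1$. By (3.4), the conditional expectation is at least $\Lambda^m-O((\ln n)^{m-1})$. Summing over $j$,

$$MTV(f)\ge(1-o(1))\big(\tfrac2\pi\ln d\big)^m/D_m.$$

Put $H=\lfloor m/2\rfloor!\,\lceil m/2\rceil!$. By Cauchy–Schwarz, $E|p(Z)|\le\sqrt H$. By (3.1) and the log-convexity of the Gamma function,

$$E\tau^{m/2}\le\tfrac4\pi(8/\pi^2)^{m/2}\,\Gamma(\tfrac m2+1)\le\tfrac4\pi(8/\pi^2)^{m/2}\sqrt H.$$

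Finally, $m!/H=\binom m{\lfloor m/2\rfloor}\ge2^m/\sqrt{2k}$. Together these give

$$\frac{(2/\pi)^m}{D_m}\ge\frac{\pi}{4\sqrt{2k}}\cdot\frac{2^{m/2}}{m!},$$

which proves the first claim.

When $m=1$, $D_1=8G/\pi^2$ and $g(x,y)=\frac1{2\pi}\int u_y\tilde u_x$, where the tilde denotes the conjugate function. Thus $g(x,y)=-g(y,x)$. By (3.4), each of the $2n$ steps changes $g$ by at least $2\Lambda/n$ in absolute value. So $MTV(f)\ge2\Lambda/D_1=\frac{\pi}{2G}\ln\cot\frac{\pi}{2n}$. ∎

## 4. SHARP GROWTH RATES

**4.a. Quadratic Targets.**

**Theorem 1.** $\mathcal E(2,d)=\frac{\pi}{2G}\ln d+O(1)$.

*Proof:* Lemma 4 gives the lower bound. For the upper bound, write $f(x)=f(0)+\ell(x)+A(x,x)$, with $\ell$ linear and $A$ symmetric. Since $2\ell(x)=f(x)-f(-x)$, we have $MTV(\ell)\le1$. The identity

$$8A(u,v)=f(u+v)+f(-u-v)-f(u-v)-f(v-u)$$

shows that

$$|A(u,v)|\le\tfrac14\quad\text{whenever }|u_a|+|v_a|\le1\text{ for all }a.\tag{4.1}$$

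In particular, $|A(u,v)|\le1$ for $u,v$ in the cube.

Fix a monotonic path and let $c=\frac12(x(0)+x(1))$. Then $x(t)=c+\frac12\int\operatorname{sgn}(t-s)\dot x(s)\,ds$, so

$$\tfrac{d}{dt}A(x(t),x(t))=2A(\dot x(t),c)+\psi(t),\qquad\psi(t):=\int\operatorname{sgn}(t-s)A(\dot x(t),\dot x(s))\,ds.$$

The first term contributes at most 4 to the variation.

Let $S=\{\psi>0\}$. The integrand defining $\psi$ is antisymmetric in $(t,s)$. Hence $\int\psi=0$ and

$$\int|\psi|=2\int_S\int_{S^c}\operatorname{sgn}(t-s)A(\dot x(t),\dot x(s))\,ds\,dt.$$

Put $u=\frac12\int_S\dot x$ and $v=\frac12\int_{S^c}\dot x$, so that $|u_a|+|v_a|\le1$. Draw independent times $t_a\in S$ and $s_a\in S^c$ with densities proportional to $|\dot x_a|$, choosing arbitrarily when the mass is zero. Each $\dot x_a$ has constant sign, so

$$\int|\psi|=8\,E\sum_{a,a'}A_{aa'}\,u_av_{a'}\operatorname{sgn}(t_a-s_{a'}).$$

The matrix $\operatorname{sgn}(t_a-s_{a'})$ has norm at most $\nu(\sigma^{2d})$. By (4.1), $\int|\psi|\le2\nu(\sigma^{2d})$. Now apply Lemma 1(a). ∎

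**4.b. Higher Degrees.** Polarization loses a factor exponential in $k$, so we use it only for error terms. For the main term, we evaluate the polynomials of Lemma 2 at a random point generated by a branching martingale. Imitating Brownian motion by oscillations at separated scales is an idea familiar from Bourgain (1983).

We first need a bound on Walsh coefficients, $\hat q(S)=E[q(\varepsilon)\prod_{l\in S}\varepsilon_l]$, where $\varepsilon$ is uniform on $\{-1,1\}^M$.

**Lemma 5.** *Fix $m\ge1$. There are numbers $\kappa_M$, $M\ge m$, with $\limsup_M\kappa_M\le(2^{m+1}/m!)^{1/2}$, such that every $q$ of degree at most $m$ on $\{-1,1\}^M$ satisfies*

$$\Big|\sum_{|S|=m}\hat q(S)\Big|\le\kappa_M\,M^{m/2}\,E|q(\varepsilon)|.$$

*Proof:* Let $Z_M=M^{-1/2}\sum_l\varepsilon_l$. By the symmetrization of Minsky and Papert (1969), $E[q\mid Z_M]$ is a polynomial in $Z_M$ of degree at most $m$. Its coefficient of $Z_M^m$ is

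$$\frac{M^{m/2}}{M(M-1)\cdots(M-m+1)}\sum_{|S|=m}\hat q(S).$$

So we may take $1/\kappa_M=\min E|p(Z_M)|$, the minimum being over monic $p$ of degree $m$.

On the finite dimensional space of polynomials of degree at most $m$, the norms $E|p(Z_M)|$ converge pointwise to $E|p(Z)|$. Their ratios to the limit therefore converge to 1 uniformly. It remains to bound $E|p(Z)|$ from below.

Let $H_m$ be the usual Hermite polynomial for the weight $e^{-y^2}$. For monic $p$, $\int pH_me^{-y^2}dy=m!\sqrt\pi$. Indritz (1961) shows that $|H_m(y)|e^{-y^2/2}\le(2^mm!)^{1/2}$ for all real $y$. Hence $E|p(Z)|\ge(m!/2^{m+1})^{1/2}$. ∎

**Theorem 2.** *For each fixed $k\ge2$, the bounds (1.2) hold. The lower bound is achieved by multilinear targets.*

*Proof:* Lemma 4 gives the lower bound. For the upper bound, fix $n_0$ and let

$$\xi(\theta)=\frac4\pi\sum_{n\le n_0,\ n\text{ odd}}\frac{\cos n\theta}{n},\qquad\tilde\xi(\theta)=\frac4\pi\sum_{n\le n_0,\ n\text{ odd}}\frac{\sin n\theta}{n}.$$

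For $\alpha$ uniform on $(0,\pi)$, we have $E\xi(\alpha)=0$ and $E\xi(\alpha)^2\le1$. The number $\eta=E|\tilde\xi(\alpha)-1|$ is at most 1, and it tends to 0 as $n_0\to\infty$.

Next fix a large $M$, and put

$$\delta=\tfrac2\pi\sqrt{m/M},\qquad b=\lceil(2d)^{1/M}\rceil,\qquad N=b^M.$$

Below, $o(1)$ refers to $d\to\infty$ with $k,n_0,M$ fixed. In particular $\ln N=(1+o(1))\ln d$.

Take the $h_i$ of Lemma 2, and let $A_i$ be the symmetric form of the degree $m$ part of $h_i$. By (2.1), the parts of lower degree contribute $O((\ln N)^{m-1})$. It suffices to bound

$$V=\sum_i|A_i(\sigma_i,\dots,\sigma_i)|.$$

All estimates will be uniform in the $h_i$.

*Step 1: a random point of the cube.* Identify $1,\dots,N$, in order, with the leaves of the $b$-ary tree of depth $M$. Write $i_l\in\{1,\dots,b\}$ for the $l$'th digit of leaf $i$.

Give each internal node $v$ a uniform angle $\phi_v$ and a frequency $\omega_v$, all independent. The frequency has density $\frac1{2L}\cot\frac\omega2$ on $[1/b,\pi]$, where $L=-\ln\sin\frac1{2b}=(1+o(1))\ln b$.

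Set $z_{\rm root}=0$. Call $v$ *alive* if $|z_v|<1-\delta\|\xi\|_\infty$. The $c$'th child of $v$ receives the value $z_v+\delta\xi(\phi_v+c\omega_v)$ if $v$ is alive, and the value $z_v$ otherwise. The values form a martingale down each branch, and the vector $z$ of leaf values lies in $[-1,1]^N$.

*Step 2: the view from one leaf.* Fix a leaf $i$, with ancestors $v_0,\dots,v_M=i$. For $1\le l\le M$, write

$$\phi_{v_{l-1}}+i_l\,\omega_{v_{l-1}}=\varepsilon_l\alpha_l\pmod{2\pi},\qquad\varepsilon_l=\pm1,\quad\alpha_l\in(0,\pi).$$

The $\varepsilon_l$ and $\alpha_l$ are uniform and independent, and they are independent of the frequencies and of the variables at all other nodes.

Because $\xi$ is even, the values along this branch depend only on $\alpha=(\alpha_l)$. So does the event $\Omega$ that $v_0,\dots,v_{M-1}$ are all alive. Its probability does not depend on $i$ or $b$. Since $M\delta^2=4m/\pi^2$, Donsker's theorem and (3.1) give

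$$\liminf_{M\to\infty}P(\Omega)\ge P(\tau>4m/\pi^2)\ge e^{-m/2}.\tag{4.2}$$

Let $R_l$ be the set of leaves below $v_{l-1}$ but not below $v_l$. These sets partition the leaves other than $i$. Given $\alpha$, the value $z_i$ is constant and the $M$ pairs $(\varepsilon_l,z|_{R_l})$ are independent.

On $\Omega$, for $j\in R_l$ and $s=j_l-i_l$, the martingale property gives

$$E[\varepsilon_lz_j\mid\alpha]=\tfrac\delta2E_\omega\big[\xi(\alpha_l+s\omega)-\xi(\alpha_l-s\omega)\big]=-\frac{4\delta}\pi\sum_n\frac{\sin n\alpha_l}{n}\,E_\omega\sin(ns\omega).$$

Evaluate the last expectation by (2.2). With $\gamma=\pi\delta/(2L)$, the result is

$$E[\varepsilon_lz_j\mid\alpha]=\gamma\big[\tilde\xi(\alpha_l)\operatorname{sgn}(i_l-j_l)+r_{\alpha_l}(i_l,j_l)\big].\tag{4.3}$$

The $b\times b$ matrix $r_{\alpha_l}$ accounts for the missing frequencies $\omega<1/b$, and it vanishes on the diagonal. The matrix $\sin(n\omega(c-c'))$ has norm at most $2n\omega b$. Therefore $\nu(r_{\alpha_l})\le Cn_0$.

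Define an $N\times N$ matrix $K_l$ to equal the bracket in (4.3) when $i$ and $j$ share their first $l-1$ digits, and to equal 0 otherwise. Define $S_l$ in the same way from $\operatorname{sgn}(i_l-j_l)$. The indicator of sharing these digits has norm 1. Hence

$$\sum_lS_l=\sigma,\qquad\nu(S_l)\le C\ln b,\qquad E\,\nu(K_l-S_l)\le(C\eta+o(1))\ln b.\tag{4.4}$$

*Step 3: extracting the top degree.* Let $q_i(\varepsilon)=E[1_\Omega\,h_i(z)\mid\varepsilon]$, using the $\varepsilon$ and $\Omega$ of leaf $i$. Then

$$\sum_iE|q_i|\le E\sum_i|h_i(z)|\le1.$$

By the conditional independence in Step 2, a monomial of $h_i$ contributes to $\hat q_i(S)$ only if it contains a variable from $R_l$ for every $l\in S$. Thus $q_i$ has degree at most $m$. When $|S|=m$, the monomial must consist of exactly one variable from each of these sets. By (4.3),

$$\sum_{|S|=m}\hat q_i(S)=\gamma^mT_i,\qquad T_i:=\sum_{l_1,\dots,l_m\text{ distinct}}E\big[1_\Omega\,A_i\big(K_{l_1}(i,\cdot),\dots,K_{l_m}(i,\cdot)\big)\big],$$

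where the tuples are ordered. Since $\sqrt M/\gamma=ML/\sqrt m$, Lemma 5 gives

$$\sum_i|T_i|\le(1+o(1))\,\kappa_M\,m^{-m/2}(\ln N)^m.\tag{4.5}$$

*Step 4: the errors.* The law of $(\alpha,1_\Omega)$ is the same for every leaf. We may therefore use one common $\alpha$ in all the $T_i$, and apply (2.1) inside the expectation.

First replace each $K_l$ by $S_l$. The $K_l$ are independent for distinct $l$, and there are at most $M^m$ tuples. By (4.4), the absolute changes in the $T_i$ sum to at most $(C_k\eta+o(1))(\ln N)^m$.

Next add the tuples with a repeated index. There are at most $m^2M^{m-1}$ of them, so this costs at most $C_kM^{-1}(\ln N)^m$.

After these two changes, $T_i$ has become $P(\Omega)A_i(\sigma_i,\dots,\sigma_i)$. By (4.5),

$$P(\Omega)\,\frac{V}{(\ln N)^m}\le\kappa_M\,m^{-m/2}+C_k(\eta+M^{-1})+o(1).$$

Let $d\to\infty$, then $M\to\infty$, then $n_0\to\infty$. Lemma 2, Lemma 5 and (4.2) yield

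$$\limsup_d\frac{\mathcal E(k,d)}{(\ln d)^m}\le2k^2\Big(\frac em\Big)^{m/2}\Big(\frac{2^{m+1}}{m!}\Big)^{1/2}\le2\sqrt{2e}\;k^2m^{1/4}\,\frac{2^{m/2}}{m!}.$$

The last step uses $m!\le e\sqrt m\,(m/e)^m$. Finally, $2\sqrt{2e}<5$. ∎

## 5. A SINGLE RESPONSE

We return to the setting of Stinchcombe's Lemma 1, in which the response is fixed and regressors are added one at a time. Let $X_1,X_2,\dots$ be independent, each with support $[-1,1]$ or $\{-1,1\}$.

**Definition 2.** A response $Y$ with values in $[0,1]$ has *degree $k$* if every $f_d$ is a polynomial of degree at most $k$. We use the version of $f_d$ that is affine in each binary regressor.

This version is unique, and it maps the cube into $[0,1]$. By independence, $f_d$ is the average of $f_{d+1}$ over the last coordinate. Consequently $v_d:=MTV(f_d)$ is non-decreasing, and $v_d-v_{d-1}$ is the efficacy added by the $d$'th regressor.

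**Theorem 3.** *Fix regressors as above, and fix $k\ge2$.*

(a) *Every response of degree $k$ satisfies* $\sum_{d\ge2}(v_d-v_{d-1})/(\ln d)^{k-1}\le C_k$.

(b) *Let $s_d\ge0$ be non-decreasing. Some response of degree $k$ has $v_d\ge s_d$ for all large $d$ if and only if $\sum_{d\ge2}(s_d-s_{d-1})/(\ln d)^{k-1}<\infty$. The response can then be taken to be binary.*

*Proof:* Put $d_r=2^{2^r}$. Divide the regressors into the blocks $J_0=\{1,2\}$ and $J_r=(d_{r-1},d_r]$. For $d\ge2$, the sum of $2^{-rm}$ over all $r$ with $d_r\ge d$ is comparable to $(\ln d)^{-m}$. So for any non-decreasing $s_d\ge0$, with constants depending only on $k$,

$$s_1+\sum_{d\ge2}\frac{s_d-s_{d-1}}{(\ln d)^m}\asymp\sum_{r\ge0}2^{-rm}s_{d_r}.\tag{5.1}$$

(a) We bound the right side of (5.1) for the sequence $v_d$.

Averaging out a variable lowers the degree of every monomial that contains it. The degree $k$ parts of the $f_d$ are therefore restrictions of $A(x,\dots,x)$, for one symmetric $k$-linear form $A$ on finitely supported sequences. By polarization, its supremum norm over cubes satisfies $\|A\|\le C_k$.

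The rest of $f_d$ has degree at most $k-1$ and is bounded by $C_k$. By (2.4), it contributes at most $C_k2^{r(m-1)}$ to $v_{d_r}$, and hence at most $C_k$ to (5.1).

For $\mathbf r=(r_1,\dots,r_k)$, let $A_{\mathbf r}$ be $A$ with its $q$'th argument restricted to $J_{r_q}$ for each $q$. Put $s=\max_qr_q$. We claim that

$$MTV\big(A_{\mathbf r}(x,\dots,x)\big)\le C_k\|A_{\mathbf r}\|\,2^{r_1+\dots+r_k-s}.\tag{5.2}$$

Differentiate along a monotonic path. As in Lemma 2, the term in which the derivative falls on argument $p$ contributes at most

$$2\sum_{a\in J_{r_p}}\big|A_{\mathbf r}(x(t_a),\dots,e_a,\dots,x(t_a))\big|$$

for suitable times $t_a$, where the coordinate vector $e_a$ occupies position $p$.

Once the $t_a$ are sorted, the matrix $(x_j(t_a))_{a\in J_{r_p},\,j\in J_{r_q}}$ has monotonic columns. By Lemma 1(b), its norm is at most $C2^{\min\{r_p,r_q\}}$. Also $\sum_{q\ne p}\min\{r_p,r_q\}\le\sum_qr_q-s$. Thus (2.1) gives (5.2).

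The form $A_{\mathbf r}$ appears in $f_{d_r}$ only when $r\ge s$. Write $u_q=s-r_q$. By (5.2), the total contribution of $A$ to (5.1) is at most

$$C_k\sum_{\mathbf r}2^{-(u_1+\dots+u_k)}\|A_{\mathbf r}\|.\tag{5.3}$$

Fix $(u_1,\dots,u_k)$ and let $\mathbf r(s)=(s-u_1,\dots,s-u_k)$. A standard random sign argument shows that $\sum_s\|A_{\mathbf r(s)}\|\le\|A\|$. For finitely many $s$, choose vectors $x^{q,s}$ in the cube, supported on $J_{s-u_q}$, with $A(x^{1,s},\dots,x^{k,s})=\|A_{\mathbf r(s)}\|$. Take independent random signs $\epsilon_{q,s}$ for $q<k$, and put $\epsilon_{k,s}=\prod_{q<k}\epsilon_{q,s}$. The vectors $x^q=\sum_s\epsilon_{q,s}x^{q,s}$ lie in the cube, and

$$E\,A(x^1,\dots,x^k)=\sum_s\|A_{\mathbf r(s)}\|.$$

Summing over $(u_1,\dots,u_k)$ now bounds (5.3) by $C_k$.

(b) Necessity follows from (a) and (5.1).

For sufficiency, Lemma 4 gives a constant $c=c(k)>0$ and, for all large $r$, a multilinear $g_r:[-1,1]^{J_r}\to[0,1]$ of degree at most $k$ with $MTV(g_r)\ge c2^{rm}$. Put $w_r=s_{d_{r+1}}/(c2^{rm})$. By (5.1), we can choose $r_0$ so large that $\sum_{r\ge r_0}w_r\le1$. Let $Y\in\{0,1\}$ satisfy

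$$P(Y=1\mid X_1,X_2,\dots)=\sum_{r\ge r_0}w_r\,g_r(X_{J_r}).$$

Each $f_d$ is obtained by replacing the later regressors with their means, so $Y$ has degree $k$. If $r\ge r_0$ and $d_r\le d<d_{r+1}$, then moving only the regressors in $J_r$ gives $v_d\ge cw_r2^{rm}\ge s_d$. ∎

**Example 2.** Every response of degree $k\ge2$ has $v_d=o((\ln d)^{k-1})$. The inequality $v_d\ge(\ln d)^{k-1}/(\ln\ln d)^p$ can hold for all large $d$ when $p>1$. It cannot when $p=1$.

## 6. COMPLEMENTS

**6.a. Growing Degree.** A multilinear $f:[-1,1]^d\to[0,1]$ has $|\partial_af|\le\frac12$, and so $MTV(f)\le d$. Equality holds if $f(x^{(j)})$ is the parity of $j$.

Recovering $j$ from $x^{(j)}$ is the ordered search problem. A quantum algorithm making $T$ queries yields a bounded multilinear polynomial of degree at most $2T$ (Beals et al. 2001). Carolan and Childs (2026) solve the problem exactly with $(1/\pi+o(1))\ln d$ queries. Høyer, Neerbek and Shi (2002) show that the constant $1/\pi$ cannot be lowered, even if a vanishing error is allowed. Quantum search thus stops at degree $\frac2\pi\ln d\approx0.637\ln d$. The Brownian targets pass this point, since $(4/27)^{1/4}\approx0.620$.

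**Theorem 4.** *For every $\epsilon>0$ and all large $d$, there is a multilinear $f:[-1,1]^d\to[0,1]$ of degree at most $((4/27)^{1/4}+\epsilon)\ln d$ with $MTV(f)\ge(1-\epsilon)d$.*

*Proof:* Let $R$ be a standard exponential variable independent of $Z$, and let $W=\sqrt R\,Z$. With $L_b^{(a)}$ the Laguerre polynomials, put

$$e_{a,b}=(-1)^b\Big(\frac{b!}{a!\,(a+b)!}\Big)^{1/2}R^{a/2}He_a(Z)\,L_b^{(a)}(R).$$

These functions are orthonormal, and $e_{a,b}$ is a polynomial in $(W,R)$ of weight $a+2b$. The Hermite and Laguerre recurrences give

$$We_{a,b}=\sqrt{a+1}\big(\sqrt{a+b+1}\,e_{a+1,b}+\sqrt b\,e_{a+1,b-1}\big)+\sqrt a\big(\sqrt{a+b}\,e_{a-1,b}+\sqrt{b+1}\,e_{a-1,b+1}\big),$$

$$Re_{a,b}=\sqrt{(b+1)(a+b+1)}\,e_{a,b+1}+(a+2b+1)\,e_{a,b}+\sqrt{b(a+b)}\,e_{a,b-1}.$$

Take $a_0=\sqrt3/2$ and $b_0=(2-\sqrt3)/4$, so that $a_0+2b_0=1$. Let $P_r$ be the sum of the $e_{a,b}$ over a square of side $s=\lfloor\sqrt r\rfloor$ with a corner at $(\lfloor a_0r\rfloor,\lfloor b_0r\rfloor)$. Then $P_r$ has weight $r+O(\sqrt r)$, and $EP_r^2=s^2$.

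At interior indices of the square, $WP_r$ has coefficient $\lambda r+O(s)$, where

$$\lambda=2\sqrt{a_0}\big(\sqrt{a_0+b_0}+\sqrt{b_0}\big)=27^{1/4}.$$

It has $O(s)$ other non-zero coefficients, each of size $O(r)$. Hence $E[(W-\lambda r)^2P_r^2]=o(r^2)EP_r^2$. In the same way, $E[(R-\frac32r)^2P_r^2]=o(r^2)EP_r^2$. So under the law reweighted by $P_r^2$, we have $W/r\to\lambda$ and $R\to\infty$ in probability.

Take $n=d$ in §3.a. By Lemma 3 and (3.1), at every vertex $x$ the pair $(\pi U_x/\sqrt8,\ \pi^2\tau_x/8)$ has the law of $(W,R)$ reweighted by a fixed function of $R$. That function is bounded and tends to $4/\pi$ at infinity, so it does not affect the convergence just shown.

Put $Q(u,t)=P_r(\pi u/\sqrt8,\ \pi^2t/8)^2$, with $r=\lceil(1+\epsilon)\ln d/(\sqrt2\lambda)\rceil$. Under the law reweighted by $Q$, we then have $U_x/\ln d\to(1+\epsilon)\frac2\pi$ in probability. This law is the same for every vertex.

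Let $\chi(\theta)\in\{0,1\}$ be the parity of the integer nearest to $\theta d/\pi$. On the vertices, define

$$f(x)=E[\chi(\Theta)\,Q(U_x,\tau_x)]\big/E\,Q(\sqrt\tau Z,\tau).$$

By Lemma 3, $0\le f\le1$. The degree of $f$ is at most $2r+O(\sqrt r)$, which is within the stated bound for large $d$.

By (3.3), if $U_{x^{(j)}}>\frac2\pi\ln\cot\frac{\pi}{4d}$, then $\Theta$ is within $\pi/(2d)$ of $\theta_j$. This event has reweighted probability $1-o(1)$. So $f(x^{(j)})$ is within $o(1)$ of the parity of $j$, uniformly in $j$. ∎

**6.b. What Is Not Settled.**

(1) For $k\ge3$, the two sides of (1.2) differ by a power of $k$. I have not determined the exact constant, nor shown that the limit exists.

(2) Theorem 2 holds $k$ fixed as $d$ grows, and the constant in Theorem 4 is not claimed to be optimal. See Bun and Voronova (2023) for lower bounds on the degree of polynomials that approximate ordered search.

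(3) The results concern the variability of targets along worst-case paths. They are not bounds on the risk of an estimator.

## 7. CONCLUSIONS

A bounded response and a polynomial form do restrict causal efficacy, as Stinchcombe suggested, but they bound it only when the targets are affine. Pairwise interactions are enough to make efficacy diverge for a single binary response with independent regressors. This happens while the range and the Lipschitz constant of the targets stay bounded.

At degree $k$, the divergence is of order at most $(\ln d)^{k-1}$. For quadratics, the Brownian targets attain the worst case up to an additive constant. For higher fixed degrees, they attain it asymptotically up to a power of $k$. For one bounded response and the regressors of §5, the test (1.3) says exactly which rates of growth can be sustained.

## REFERENCES

Beals, R., H. Buhrman, R. Cleve, M. Mosca and R. de Wolf (2001). Quantum lower bounds by polynomials. *J. ACM* 48.

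Bourgain, J. (1983). Some remarks on Banach spaces in which martingale difference sequences are unconditional. *Ark. Mat.* 21.

Bun, M. and N. Voronova (2023). Approximate degree lower bounds for oracle identification problems. arXiv:2303.03921.

Carolan, J. and A. M. Childs (2026). Optimal quantum algorithms for ordered search. arXiv:2609.34293.

Davis, B. (1979). Brownian motion and analytic functions. *Ann. Probab.* 7.

Dinesh, K. and J. Sarma (2017). Alternation, sparsity and sensitivity: bounds and exponential gaps. arXiv:1712.05735.

Filmus, Y., H. Hatami, N. Keller and N. Lifshitz (2016). On the sum of the $L_1$ influences of bounded functions. *Israel J. Math.* 214.

Høyer, P., J. Neerbek and Y. Shi (2002). Quantum complexities of ordered searching, sorting, and element distinctness. *Algorithmica* 34.

Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* 12.

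Kwapień, S. and A. Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.

Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* 14.

Minsky, M. and S. Papert (1969). *Perceptrons*. MIT Press.

Mishura, T. (2021). Cut norm discontinuity of triangular truncation of graphons. arXiv:2110.06984.

Sarantopoulos, Y. (1991). Bounds on the derivatives of polynomials on Banach spaces. *Math. Proc. Cambridge Philos. Soc.* 110.

Stein, E. M. and G. Weiss (1959). An extension of a theorem of Marcinkiewicz and some of its applications. *J. Math. Mech.* 8.

Stinchcombe, M. B. Causal efficacy and the curse of dimensionality. Working paper.
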